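\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\lc}{\lambda_{\mathsf{crit}}}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{High-dimensional analysis of regularised temporal difference learning:\\
Exact error and the critical regularisation}
\author{Claude}
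\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularised temporal difference (TD) learning with $d$ linear features, run to
convergence on $n$ stored i.i.d.\ on-policy transitions, where $d$ may be comparable to $n$ or
much larger. For features whose quadratic forms concentrate, we derive the exact asymptotic error
of the fixed point and an explicit critical value of the regularisation parameter. Above this
value, tail-averaged TD converges. Below it, under non-degeneracy conditions, TD diverges for every
step-size. For features of norm at most one, the critical value is at most $1/(2n)$, and it is
zero when $n\ge d/(1-\beta^2)$, where $\beta$ is the discount factor. Both constants are optimal.
On a product of two-state chains, the double descent peak of least squares widens into the interval
$1-\beta^2<d/n<1/(1-\beta^2)$. On the same chain with feature variances $j^{-\alpha}$ and
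$d\gg n$, regularisation becomes necessary as $\alpha$ crosses $1/\beta^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Temporal difference (TD) learning~\cite{sutton} estimates the value function of a policy from
sampled transitions. With linear features and on-policy samples it converges~\cite{tvr}, and its
finite-time behaviour is well understood when each update uses a fresh
sample~\cite{bhandari,ls,patil,samsonov}. Patil, Prashanth, Nagaraj and Precup~\cite{patil}
analysed a variant that targets the regularised fixed point $(A+\lambda I)^{-1}b$ in place of
$A^{-1}b$ (see Section~\ref{sec:model} for notation). By comparing upper bounds, they argued that
regularisation helps when the features are ill-conditioned.

Upper bounds cannot tell us whether regularisation is ever \emph{needed} on-policy, or how much.
For a single pass over i.i.d.\ data it is not needed: averaged TD has an $O(1/t)$ value error
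that does not depend on the conditioning~\cite{kb}. In practice, transitions are often stored and
reused. The algorithm then sees a non-symmetric random matrix $\hat A$ in place of $A$. With many
or ill-conditioned features, $\hat A$ is not a small perturbation of $A$, and the usual analyses
do not apply.

In this paper we answer both questions in that regime. Our results are expressed through one
number $\rho(\lambda)$, computed from the second moments of the problem and the sample size $n$.
It measures how much of the estimation error returns as noise through the TD errors. In ridge
regression this number is always below one. In TD it can exceed one. Our contributions are the
following.

\textit{Exact error}: If $\rho(\lambda)<1$, the error of the regularised fixed point is an explicit
bias plus an explicit variance proportional to $1/(1-\rho(\lambda))$. The accuracy of the formula
does not depend on $\lambda$, the dimension or any eigenvalue. For reversible chains we prove the
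converse: if $\rho(\lambda)>1$, the error tends to infinity.

\textit{Critical regularisation}: Extending $\rho$ to complex arguments gives a threshold $\lc$.
Tail-averaged TD converges above it, and diverges below it for every step-size.

\textit{Universal choices}: We have $\lc\le\E\|\phi\|^2/(2n)$ for every problem and every discount
factor $\beta$, and $\lc=0$ if $n\ge d/(1-\beta^2)$. Neither constant can be improved.

\textit{Ill-conditioned features}: We compute $\lc$ for products of two-state chains.
Table~\ref{tab:summary} shows the outcome. In its last row, the decay of the feature spectrum
alone decides whether on-policy TD is stable.

\begin{table}[ht]
\centering
\caption{When is $\lc>0$? The last two rows refer to Example~\ref{ex:product} with flip
probability $(1-\beta)/2$.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Features & Condition & At $\beta=0.99$ (rounded)\\
\midrule
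Arbitrary & only if $d/n>1-\beta^2$ & $d/n>0.02$\\
Equal variances & if and only if $1-\beta^2<d/n<1/(1-\beta^2)$ & $0.02<d/n<50$\\
Variances $j^{-\alpha}$, $d\gg n$ & yes if $\alpha>1/\beta^2$, no if $1<\alpha<1/\beta^2$ & $\alpha>1.02$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
TD with uniform sampling from a batch is analysed in~\cite{pkm}, assuming that the empirical matrix
is positive definite. Its fixed point is the LSTD solution~\cite{bb}, for which order-optimal bounds
with regularisation appear in~\cite{dww}. Recent work that reduces the tuning required by
TD~\cite{kb,lo,lsbv} treats a single pass over the data. Instability and the effect of
regularisation have been studied off-policy~\cite{mk,pkbk}, where the population matrix may itself
be unstable. Here the population matrix is always stable.

The closest work on TD is by Brellmann et al.~\cite{brellmann}, who compute the error of regularised
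LSTD with random features and find a double descent peak. They work under a positivity assumption on
the empirical transition model, which excludes the unstable phase studied here. Learning curves for
TD on fresh data are derived in~\cite{bordelon} by methods of statistical physics.

At $\beta=0$, our error formula reduces to the known one for ridge regression~\cite{hmrt,cm}. The
idea of inserting samples one at a time while adjusting a deterministic term, so that the resolvent
is nearly a martingale, is taken from Cheng and Montanari~\cite{cm}. Their matrices are positive
definite, which bounds the resolvent in advance. Ours are not, and deciding when the resolvent stays
bounded is the main problem. For isotropic complex Gaussian data, the limiting spectrum of a sample
cross-covariance matrix fills an ellipse~\cite{abk}. The formula in Corollary~\ref{cor:iso}
corresponds to its left end point. We also use Girko's Hermitisation (see~\cite{bc}) and, as
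in~\cite{bcg}, fluctuations of the characteristic polynomial. In~\cite{bcg} these fluctuations are
used to exclude eigenvalues, whereas we use them to show that eigenvalues exist.

Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:main} states the
general results, and Section~\ref{sec:ill} applies them to ill-conditioned features.
Section~\ref{sec:ideas} outlines the proofs, Section~\ref{sec:proofs} gives them in full, and
Section~\ref{sec:concl} concludes.

\section{TD with linear function approximation}\label{sec:model}
\subsection{Value function approximation}
Fix a policy and a discount factor $\beta\in[0,1)$. Let $(s,r,s')$ be a transition of the resulting
Markov reward process, with $s$ drawn from a stationary distribution. The value function is
approximated by $\phi(s)^\top\theta$, where $\phi(s)\in\R^d$. Put
\[
x=\phi(s),\quad y=\phi(s)-\beta\phi(s'),\qquad
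A=\E[xy^\top],\quad b=\E[rx],\quad B=\E[xx^\top],\quad \Delta=\E[yy^\top].
\]
Since $s$ and $s'$ have the same law,
\begin{equation}\label{eq:onpolicy}
\Delta=A+A^\top-(1-\beta^2)B .
\end{equation}
The TD fixed point is $\theta^\star=A^{-1}b$, and the regularised fixed point with parameter
$\kappa$ is $\theta^\star_\kappa=(A+\kappa I)^{-1}b$. We measure the value error
$\|\theta-\theta^\star\|_B^2=\E[(\phi(s)^\top(\theta-\theta^\star))^2]$ and the mean squared TD error
\[
\cE(\theta)=\E[\delta(\theta)^2],\qquad\text{where }\ \delta(\theta)=r-y^\top\theta .
\]
The true value function need not lie in the span of the features.

\subsection{Regularised TD on stored transitions}
Given $n$ transitions, a step-size $\gamma>0$ and a parameter $\lambda\ge0$, step $t$ draws an index
$i$ uniformly from $\{1,\dots,n\}$ and applies the regularised update of~\cite{patil}:
\[
\theta_t=(1-\gamma\lambda)\theta_{t-1}+\gamma(r_i-y_i^\top\theta_{t-1})x_i .
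\]
The output is the tail average $\bar\theta_t=\frac1t\sum_{j=t+1}^{2t}\theta_j$. Define
\[
\hat A=\frac1n\sum_{i=1}^nx_iy_i^\top,\quad \hat b=\frac1n\sum_{i=1}^nr_ix_i,\quad
\hat\theta_\lambda=(\hat A+\lambda I)^{-1}\hat b,\quad
\hat\lambda=-\min\{\re a: a\text{ is an eigenvalue of }\hat A\}.
\]
Conditionally on the data, $\hat\lambda$ decides the behaviour of the algorithm. If
$\lambda>\hat\lambda$, all eigenvalues of $\hat A+\lambda I$ have positive real part, and
$\bar\theta_t\to\hat\theta_\lambda$ in mean square for every small enough $\gamma$~\cite{ls}. We then
say that TD \emph{converges}.

If $\lambda<\hat\lambda$, then $\hat A+\lambda I$ has an eigenvalue $a$ with $\re a<0$. For a
corresponding left eigenvector $\xi$,
\[
\xi^\top\E\theta_t-\xi^\top\hat b/a=(1-\gamma a)^t\,(\xi^\top\theta_0-\xi^\top\hat b/a),
\qquad |1-\gamma a|>1 .
\]
Thus $\E\theta_t$ and $\E\bar\theta_t$ grow exponentially, for every $\gamma>0$ and every $\theta_0$
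outside a proper affine subspace. We then say that TD \emph{diverges}.

\section{Exact error and critical regularisation}\label{sec:main}
\subsection{Basic quantities}
For complex $\lambda$ with $\re\lambda>0$, the \emph{effective regularisation}
$\kappa=\kappa(\lambda)$ is the unique solution with positive real part of
\begin{equation}\label{eq:kappa}
\frac{\lambda}{\kappa}+\frac1n\tr\big[A(A+\kappa I)^{-1}\big]=1 .
\end{equation}
It is real when $\lambda$ is real (Lemma~\ref{lem:kappa}). With this $\kappa$, let
\[
\rho(\lambda)=\frac1n\big\|\Delta^{1/2}(A+\kappa I)^{-1}B^{1/2}\big\|_F^2,\qquad
\rho_B(\lambda)=\frac1n\big\|B^{1/2}(A+\kappa I)^{-1}B^{1/2}\big\|_F^2 .
\]
For real $\lambda>0$, set
\[
\bar\rho(\lambda)=\sup_{\re\lambda'\ge\lambda}\rho(\lambda'),\qquad\text{and let}\qquad
\lc=\inf\{\lambda>0:\bar\rho(\lambda)<1\}.
\]
The function $\bar\rho$ is strictly decreasing and log-convex (Lemma~\ref{lem:gain}).

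\subsection{Main results}
We work under the following assumptions.

\begin{assumption}\label{as:iid}
The $n$ stored transitions are independent copies of $(s,r,s')$.
\end{assumption}
\begin{assumption}\label{as:rank}
The matrix $B$ is invertible.
\end{assumption}
\begin{assumption}\label{as:hw}
The vector $(\phi(s),\phi(s'),r)$ is a linear image of a random vector $w$ with $\E[ww^\top]=I$ such
that $\|w^\top Mw-\tr M\|_{L^p}\le C_p\|M\|_F$ for all real matrices $M$ and all $p\ge2$.
\end{assumption}
\begin{assumption}\label{as:noise}
For a constant $\eta>0$, we have $\operatorname{Cov}(y\mid s)\succeq\eta\Delta$ almost surely.
\end{assumption}

Assumptions~\ref{as:iid} and~\ref{as:rank} are the sampling model and rank condition
of~\cite{patil}. Assumption~\ref{as:hw} is a Hanson--Wright inequality, of the kind used in exact
analyses of ridge regression. It holds if $w$ is standard Gaussian, or consists of independent,
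centred, uniformly bounded blocks of bounded size~\cite{adamczak}. It excludes sparse features such
as tabular ones. Assumption~\ref{as:noise} says that the next feature vector is random in every
direction. We need it only to prove divergence.

The problem, its dimension and $\lambda$ may all depend on $n$. The discount factor, the numbers
$C_p$, and constants $\eta\in(0,1)$ and $K\ge1$ stay fixed. An event holds \emph{with overwhelming
probability} (w.o.p.) if, for every $a>0$, it has probability at least $1-n^{-a}$ for $n\ge n_0$,
where $n_0$ depends only on $a$ and the fixed constants.

\begin{theorem}[\textbf{Exact error}]\label{thm:error}
There is an absolute constant $\epsilon>0$ with the following property. Suppose
Assumptions~\ref{as:iid}--\ref{as:hw} hold, $\lambda>0$, and $\rho(\lambda)\le1-n^{-\epsilon}$. Then
w.o.p.\ $\hat A+\lambda I$ is invertible and
\begin{align*}
\|\hat\theta_\lambda-\theta^\star\|_B^2&=\|\theta^\star_\kappa-\theta^\star\|_B^2
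+\Big(\frac{\rho_B(\lambda)}{1-\rho(\lambda)}+e_1\Big)\cE(\theta^\star_\kappa),\\
\cE(\hat\theta_\lambda)&=\Big(\frac{1}{1-\rho(\lambda)}+e_2\Big)\cE(\theta^\star_\kappa),
\end{align*}
where $\kappa=\kappa(\lambda)$ and $|e_1|,|e_2|\le n^{-1/5}$.
\end{theorem}
\begin{proof}
The idea is in Section~\ref{sec:idea1} and the full argument in Section~\ref{sec:pf1}.
\end{proof}

\begin{remark}
The theorem places no restriction on $d$, on the spectrum of $B$, or on how small $\lambda$ is. It
identifies the variance to leading order when $\rho_B\gg n^{-1/5}$, that is, when the effective
dimension $n\rho_B$ is large. For small effective dimension it gives only an upper bound.
\end{remark}

The next result locates the boundary between convergence and divergence.

\begin{theorem}[\textbf{Critical regularisation}]\label{thm:crit}
Suppose Assumptions~\ref{as:iid}--\ref{as:hw} hold and $d\le n^K$.
\begin{enumerate}
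\item[(i)] If $\lambda\ge n^{-K}\tr B$ and $\bar\rho(\lambda)\le1-\eta$, then $\hat\lambda<\lambda$
w.o.p.
\item[(ii)] Suppose also that Assumption~\ref{as:noise} holds, $\lc\ge n^{-K}\tr B$, and
$\bar\rho(2\lc)\le1-\eta$. Then
\[
\hat\lambda/\lc\to1\quad\text{in probability as }n\to\infty .
\]
Hence, for each fixed $t>0$ and with probability tending to one, TD converges for all
$\lambda\ge(1+t)\lc$ and diverges for all $0\le\lambda\le(1-t)\lc$.
\end{enumerate}
\end{theorem}
\begin{proof}
The idea is in Section~\ref{sec:idea2} and the full argument in Section~\ref{sec:pf2}.
\end{proof}

\begin{remark}\label{rem:trans}
The condition on $\bar\rho(2\lc)$ asks that $\bar\rho$ cross the level one with a slope that does not
vanish. It is automatic if $\lc\ge\eta'\tr B/n$ for a constant $\eta'>0$. Indeed,
Lemma~\ref{lem:gain} gives $\bar\rho(\tr B/n)\le1/2$, and log-convexity then gives
$\bar\rho(2\lc)\le2^{-\eta'}$.
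\end{remark}

One might try to avoid divergence by solving the linear system directly. For reversible chains, where
$A$ is symmetric, this fails whenever $\rho(\lambda)$ exceeds one.

\begin{theorem}[\textbf{Failure of the fixed point}]\label{thm:blow}
Suppose Assumptions~\ref{as:iid}--\ref{as:hw} hold, $A$ is symmetric, and
$\sigma^2:=\cE(\theta^\star)>0$. Let $\lambda>0$ satisfy $\rho(\lambda)\ge1+\eta$. Then for every
fixed $R$, w.o.p.\ every solution of $(\hat A+\lambda I)\theta=\hat b$ satisfies
$\|\theta-\theta^\star\|_B^2\ge R\sigma^2$.
\end{theorem}
\begin{proof}
The idea is in Section~\ref{sec:idea3} and the full argument in Section~\ref{sec:pf3}.
\end{proof}

The probability bounds in Theorems~\ref{thm:error} and~\ref{thm:blow} are uniform in $\lambda$. If
their hypotheses hold for all small $\lambda$, then by Fatou's lemma the conclusions also hold for the
unregularised solution $\lim_{\lambda\downarrow0}\hat\theta_\lambda$, whenever it exists.

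Although $\lc$ depends on the problem, a safe value of $\lambda$ can be chosen from the scale of the
features alone.

\begin{corollary}[\textbf{Universal choices}]\label{cor:univ}
Suppose Assumptions~\ref{as:iid}--\ref{as:hw} hold and $d\le n^K$.
\begin{enumerate}
\item[(i)] We have $\lc\le\tr B/(2n)$. For $\lambda=\tr B/n$, TD converges w.o.p.,
$\rho(\lambda)\le1/2$, and
\[
\|\theta^\star_\kappa-\theta^\star\|_B^2\le\frac{\tr B\,\|\theta^\star\|^2}{(1-\beta)n}.
\]
\item[(ii)] If $d\le(1-\beta^2)n$, then $\lc=0$. If $d\le(1-\eta)(1-\beta^2)n$ and
$B\succeq n^{-K}(\tr B)I$, then TD with $\lambda=0$ converges w.o.p.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sec:pfcor}.
\end{proof}

\begin{remark}
The standard perturbation argument asks for $\|B^{-1/2}(\hat A-A)B^{-1/2}\|<1-\beta$, and the generic
bound $\sqrt{d/n}$ on this norm leads to $n\gtrsim d/(1-\beta)^2$. Part (ii) gives the true
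requirement, with its constant. In part (i), the bias is $O(1/n)$ and involves no eigenvalue. For
comparison, the single-pass analysis in~\cite{patil} takes $\lambda$ of order $n^{-1/2}$, and its
bounds depend on the smallest eigenvalue.
\end{remark}

\begin{remark}
The instability arises because the stored successor states are not themselves stored as starting
states. If the data consist of complete episodes with zero terminal features, then
$\sum_i\phi(s_i')\phi(s_i')^\top\preceq\sum_i\phi(s_i)\phi(s_i)^\top$, and so
$\hat A+\hat A^\top\succeq0$. Thinning a trajectory to make its transitions nearly independent, as is
done for a single pass in~\cite{patil,samsonov}, removes this protection.
\end{remark}

\section{Ill-conditioned features}\label{sec:ill}
Patil et al.\ motivate regularisation with a symmetric two-state chain. Independent copies of that
chain display all the effects described above.

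\begin{example}\label{ex:product}
Let $\beta>0$ and let the state space be $\{-1,1\}^d$. At each step, every coordinate flips
independently with a fixed probability $p\in(0,1)$. Put $h=1-2p$, take $\phi_j(s)=\sqrt{\mu_j}\,s_j$
with $\mu_j>0$, and let the reward be any nonzero linear function of $\phi(s)$. Then
\[
B=\operatorname{diag}(\mu_j),\qquad A=(1-\beta h)B,\qquad \Delta=(1+\beta^2-2\beta h)B .
\]
Define $\tau>0$ by
\[
\tau^2=\frac{(1-\beta h)^2}{1+\beta^2-2\beta h}.
\]
We have $1-\beta^2\le\tau^2<1$, with equality on the left when $h=\beta$.

The chain is finite, irreducible and reversible. Assumption~\ref{as:hw} holds with the independent
blocks $\big(s_j,(s'_j-hs_j)/\sqrt{1-h^2}\big)$. Assumption~\ref{as:noise} holds because
$\operatorname{Cov}(y\mid s)=(1-\tau^2)\Delta$, which also gives $\sigma^2>0$. The value function lies
in the span of the features, so there is no approximation error.
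\end{example}

\begin{corollary}[\textbf{Equal variances}]\label{cor:iso}
In Example~\ref{ex:product} with $\mu_j=1/d$,
\[
\lc=\frac{1-\beta h}{d}\,\max\Big\{0,\ \big(\sqrt{d/n}-\tau\big)\big(\tau^{-1}-\sqrt{d/n}\big)\Big\}.
\]
Suppose $d/n\to\psi\in(\tau^2,\tau^{-2})$. Then $\hat\lambda/\lc\to1$ in probability, and the
conclusion of Theorem~\ref{thm:blow} holds for $0<\lambda\le(1-t)\lc$, for each fixed $t>0$. The
constants $1/2$ and $1-\beta^2$ in Corollary~\ref{cor:univ} cannot be improved.
\end{corollary}

\begin{corollary}[\textbf{Power-law variances}]\label{cor:power}
In Example~\ref{ex:product}, let $\mu_j=j^{-\alpha}$ for a fixed $\alpha>1$, with $d/n\to\infty$ and
$d\le n^K$.
\begin{enumerate}
\item[(i)] If $\alpha<1/(1-\tau^2)$, then for large $n$ we have $\lc=0$, and
Theorem~\ref{thm:error} applies to every $\lambda>0$.
\item[(ii)] If $\alpha>1/(1-\tau^2)$, put $\omega=\tau^2\alpha/(\alpha-1)<1$. Then
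\[
n^\alpha\lc\to(1-\beta h)(1-\omega)\Big(\frac{\pi}{\alpha\omega\sin(\pi/\alpha)}\Big)^{\alpha},
\]
and $\hat\lambda/\lc\to1$ in probability. The conclusion of Theorem~\ref{thm:blow} holds for
$0<\lambda\le(1-t)\lc$, for each fixed $t>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both corollaries are proved in Section~\ref{sec:pfcor}.
\end{proof}

\begin{remark}
Unregularised least squares with isotropic features has unbounded error only at $d/n=1$~\cite{hmrt},
and its error stays bounded for every power-law spectrum~\cite{mallinar}. Both statements fail for TD,
at every $\beta>0$. With $h=\beta$, the single bad ratio becomes the interval in
Table~\ref{tab:summary}, and every spectrum $j^{-\alpha}$ with $\alpha>1/\beta^2$ requires
regularisation.
\end{remark}

\section{Proof Ideas}\label{sec:ideas}
\subsection{Theorem~\ref{thm:error} \textit{(Sketch)}}\label{sec:idea1}
We move from $A+\kappa I$ to a multiple of $\hat A+\lambda I$ in $n$ steps. Each step removes $A/n$ and
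inserts one sample. Equation~\eqref{eq:kappa} makes the two changes cancel in the mean of the inverse.
The normalised squared Frobenius norm $V$ of the whitened inverse therefore grows only through its
quadratic variation, which is $V^2/n$ per step. The solution of $V'=V^2$ with $V(0)=\rho$ is
$\rho/(1-t\rho)$, and it reaches time one exactly when $\rho<1$. We follow the fixed point along the
same path.

\subsection{Theorem~\ref{thm:crit} \textit{(Sketch)}}\label{sec:idea2}
The same argument works for complex $\lambda$ and gives part (i). For part (ii), a large resolvent is
not enough, since a non-normal matrix can have a large resolvent far from its eigenvalues. We resample
a few transitions and take the logarithm of the ratio of the two characteristic polynomials. It
fluctuates on the scale $(n(1-\rho))^{-1/2}$, which grows rapidly as $\re\lambda$ decreases to $\lc$.
If neither polynomial had a zero near that line, the three-lines theorem would forbid such growth. No
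estimate of a least singular value is needed.

\subsection{Theorem~\ref{thm:blow} \textit{(Sketch)}}\label{sec:idea3}
A solution of the linear system gives a null vector of an augmented matrix. We follow a damped,
Hermitised resolvent of that matrix along a similar path. When $\rho>1$, the path can be chosen so that
the damping falls by any prescribed factor while the resolvent remains nearly a martingale. This forces
the last coordinate of the normalised null vector to be small, so the solution is large.

\section{Convergence Analysis}\label{sec:proofs}
\subsection{Preliminaries}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten $p$-norm. We use
H\"older's inequality for these norms freely. Let $a_1,\dots,a_d$ be the eigenvalues of $A$.
Stationarity and the Cauchy--Schwarz inequality give, for $\xi\in\mathbb C^d$,
\begin{equation}\label{eq:basic}
\re\xi^*A\xi\ge(1-\beta)\|\xi\|_B^2,\quad |\xi^*A\xi|\le2\|\xi\|_B^2,\quad
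(1-\beta)^2B\preceq\Delta\preceq4B,\quad \sum_j|a_j|\le\|A\|_1\le2\tr B .
\end{equation}
Define
\[
u=B^{-1/2}x,\qquad v=\Delta^{-1/2}y,\qquad U=\E[uv^\top],\qquad
N(\kappa)=\Delta^{1/2}(A+\kappa I)^{-1}B^{1/2}.
\]
Then $\E[uu^\top]=\E[vv^\top]=I$ and $\|U\|\le1$. The vector
$f(\theta)=\E[u\,\delta(\theta)]=B^{-1/2}A(\theta^\star-\theta)$ satisfies
\begin{equation}\label{eq:f}
(1-\beta)\|\theta-\theta^\star\|_B\le\|f(\theta)\|\le\cE(\theta)^{1/2}.
\end{equation}
Rescaling the features multiplies $A,B,\Delta$ by a common factor. If $\lambda$ is multiplied by the
same factor, then so is $\kappa$, and $\rho$ is unchanged.

\begin{lemma}\label{lem:kappa}
For $\re\lambda>0$, equation~\eqref{eq:kappa} has a unique solution with $\re\kappa>0$. It is analytic
in $\lambda$ and real for real $\lambda$. Moreover, $\re\kappa\ge\re\lambda$ and
$|\kappa-\lambda|\le4\tr B/((1-\beta)n)$.
\end{lemma}
\begin{proof}
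The equation says that $\kappa$ is a fixed point of
$\Psi(\kappa)=\lambda+\frac1n\sum_j(a_j^{-1}+\kappa^{-1})^{-1}$. By~\eqref{eq:basic},
$\re a_j\ge(1-\beta)|a_j|/2>0$. For $\re\kappa>0$, the $j$th summand thus has positive real part and
modulus at most $1/\re(a_j^{-1})\le2|a_j|/(1-\beta)$. So $\Psi$ maps the right half-plane
holomorphically into a compact subset of itself. By the Schwarz--Pick lemma, it has a unique fixed
point, which is the limit of its iterates and obeys the stated bounds. The iterates started at $1$ are
analytic and locally bounded in $\lambda$, and real for real $\lambda$. Vitali's theorem completes the
proof.
\end{proof}

\begin{lemma}\label{lem:gain}
For $\re\kappa>0$, we have $\|N(\kappa)\|^2\le1/(1-\beta^2)$ and
$\|N(\kappa)\|_F^2\le\tr B/(2\re\kappa)$. Consequently
\begin{equation}\label{eq:gain}
\bar\rho(\lambda)\le\min\Big\{\frac{d}{(1-\beta^2)n},\ \frac{\tr B}{2n\lambda}\Big\}.
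\end{equation}
The function $\log\bar\rho$ is convex and strictly decreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
For $e\in\mathbb C^d$, put $\xi=(A+\kappa I)^{-1}B^{1/2}e$. By~\eqref{eq:onpolicy},
\[
\|N(\kappa)e\|^2=\xi^*\Delta\xi=2\re\xi^*B^{1/2}e-2(\re\kappa)\|\xi\|^2-(1-\beta^2)\|\xi\|_B^2 .
\]
Drop one of the two negative terms and maximise over $\xi$. This gives the bounds
$\|e\|^2/(1-\beta^2)$ and $\|B^{1/2}e\|^2/(2\re\kappa)$, from which the norm bounds
and~\eqref{eq:gain} follow. The map $\lambda\mapsto N(\kappa(\lambda))$ is bounded and analytic on the
right half-plane, so $\log\bar\rho$ is convex by the three-lines theorem. A finite convex function that
tends to $-\infty$ is strictly decreasing.
\end{proof}

\paragraph{Probabilistic conventions.}
Let $\Gamma=n^\epsilon$. We write $X\prec Y$, or $X=\Op(Y)$, if $|X|\le\Gamma^{C_0}Y$ w.o.p., where
$C_0$ is an absolute constant that does not depend on $\epsilon$. Only finitely many exponents $C_0$
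occur below. We fix $\epsilon$ so small that $\Gamma^{C_0}\le n^{-1/20}$ for all of them. By a union
bound, polynomially many such estimates hold simultaneously.

Let $(u,v,\delta)$ come from a fresh sample, independent of a complex matrix $M$ and a real vector
$\theta$. Assumption~\ref{as:hw} gives
\begin{equation}\label{eq:hw}
v^\top Mu-\tr(MU)\prec\|M\|_F,\qquad \|Mu\|^2-\|M\|_F^2\prec\|M\|_4^2,\qquad
\|Mu\|\prec\|M\|_F,\qquad \delta(\theta)\prec\cE(\theta)^{1/2}.
\end{equation}
The middle two estimates also hold for $v$, and all four hold in every $L^p$ up to constants. We say
that martingale differences have \emph{size} $a$ if their $L^p$ norms are $O(\Gamma^{C_0}a)$ for each
$p$. By the inequalities of Burkholder and Doob, all partial sums of $n$ such terms are
$\Op(\sqrt n\,a)$.

\subsection{Inserting the samples one at a time}
Fix $\lambda$ with $\re\lambda>0$. Write $\kappa=\kappa(\lambda)$, $\rho=\rho(\lambda)$ and
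$c=\lambda/\kappa$. For $0\le k\le n$, let
\[
A_k=\kappa I+\Big(1-\frac kn\Big)A+\frac1{cn}\sum_{i\le k}x_iy_i^\top,\qquad
N_k=\Delta^{1/2}A_k^{-1}B^{1/2}.
\]
Then $N_0=N(\kappa)$ and $A_n=(\hat A+\lambda I)/c$. For a deterministic real matrix $L$ with
$\|L\|\le1/(1-\beta)$, define
\[
m_k=c+\frac1n\tr(N_kU)-1,\qquad V_k^L=\frac1n\|LN_k\|_F^2,\qquad W_k=\frac1n\|N_k\|_4^4,\qquad
\Pi_k=\frac1{1-k\rho/n},
\]
and let $V_k=V_k^I$. Equation~\eqref{eq:kappa} says that $m_0=0$. Also $V_0=\rho$, and
$W_0\le\rho/(1-\beta^2)$ by Lemma~\ref{lem:gain}.

\begin{proposition}\label{prop:flow}
Suppose Assumptions~\ref{as:iid}--\ref{as:hw} hold and $\rho\le1-1/\Gamma$. Then w.o.p.\ every $A_k$
is invertible, and uniformly in $k$,
\[
m_k\prec n^{-1/2},\qquad V_k^L-\Pi_kV_0^L\prec n^{-1/4},\qquad W_k\prec1 .
\]
\end{proposition}
\begin{proof}
Let $k_*$ be the first index at which $A_k$ is singular or one of the following fails:
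\begin{equation}\label{eq:stop}
|m_k|\le n^{-1/4},\qquad |V_k-\rho\Pi_k|\le n^{-1/8},\qquad W_k\le\Gamma^{13}.
\end{equation}
Put $k_*=\infty$ if there is no such index. All increments below are taken at indices $k<k_*$, and all
martingales are stopped at $k_*$. For such $k$, the matrix $N=N_k$ satisfies the deterministic bounds
\[
\|N\|_F^2\prec n,\qquad\|N\|_4^4\prec n,\qquad\|N\|\prec n^{1/4}.
\]
Since $\Pi_j$ increases with $j$, we also have
\begin{equation}\label{eq:gron}
\frac1n\sum_{j<\min(k_*,n)}V_j\le\int_0^1\frac{\rho\,dt}{1-t\rho}+1\le\log\Gamma+1 .
\end{equation}
Each use of Gronwall's inequality below therefore costs only a fixed power of $\Gamma$.

\textbf{Step 1: one update.}
Let $(u,v)$ come from sample $k+1$. Removing $A/n$ changes $N$ to $N'=(N^{-1}-U/n)^{-1}$. This inverse
exists and $\|N'\|_p\le2\|N\|_p$, because $\|N\|\le n/2$. From $N'-N=NUN'/n$ we get
\begin{equation}\label{eq:half}
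\|N'-N\|_F\prec n^{-1/2},\qquad\|N'-N\|_1\prec1 .
\end{equation}
By~\eqref{eq:hw} and~\eqref{eq:half},
\[
D:=c+\frac1nv^\top N'u=1+m_k+\Op(n^{-1/2}).
\]
So w.o.p.\ $|D|\ge1/2$, the matrix $A_{k+1}$ is invertible, and the Sherman--Morrison formula gives
$N_{k+1}=N'-N'uv^\top N'/(nD)$. Put $H=Nuv^\top N/n$, whose conditional mean is $\bar H=NUN/n$. Then
\begin{equation}\label{eq:incr}
F:=N_{k+1}-N=(\bar H-H)+(1-D^{-1})H+Z,
\end{equation}
where
\[
Z=\frac1nNU(N'-N)-\frac1{nD}\big(N'uv^\top N'-Nuv^\top N\big).
\]
By~\eqref{eq:hw} and~\eqref{eq:half}, $\|Z\|_1\prec1/n$. By~\eqref{eq:hw},
\begin{equation}\label{eq:norms}
\tfrac1n\|LNu\|^2=V_k^L+\Op(n^{-1/2}),\qquad \tfrac1n\|N^\top v\|^2=V_k+\Op(n^{-1/2}),
\end{equation}
and hence $\|H\|_1\le V_k+\Op(n^{-1/2})$. Finally, if $M$ is determined by the first $k$ samples, then
\begin{equation}\label{eq:test}
\tr\big(M(\bar H-H)\big)\prec\tfrac1n\|NMN\|_F,\qquad \tr(MH)\prec\tfrac1n\|NMN\|_1 .
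\end{equation}

\textbf{Step 2: the trace.}
We have $m_{k+1}-m_k=\frac1n\tr(UF)$ and $\|NUN\|_F\le\|N\|_4^2\prec\sqrt n$. By~\eqref{eq:incr}
and~\eqref{eq:test},
\[
|m_{k+1}|\le(1+2V_k/n)|m_k|+\Op(n^{-3/2}).
\]
With~\eqref{eq:gron}, this gives $m_k\prec n^{-1/2}$ for $k\le k_*$. Since
$\|\bar H\|_F\prec n^{-1/2}$, it follows that
\begin{equation}\label{eq:small}
D-1\prec n^{-1/2},\qquad\|F-(\bar H-H)\|_1\prec n^{-1/2},\qquad\|F+H\|_F\prec n^{-1/2}.
\end{equation}

\textbf{Step 3: the Frobenius norm.}
With $M=N^*L^\top L$, we have $V^L_{k+1}-V^L_k=\frac2n\re\tr(MF)+\frac1n\|LF\|_F^2$. Here
$\|M\|\prec n^{1/4}$ and $\|NMN\|_F\prec n^{3/4}$, so the first term is $\Op(n^{-5/4})$
by~\eqref{eq:test} and~\eqref{eq:small}. By~\eqref{eq:norms} and~\eqref{eq:small},
$\|LF\|_F^2=V_k^LV_k+\Op(n^{-1/2})$. We compare the resulting recursion with that of $\Pi_k$:
\begin{equation}\label{eq:riccati}
V^L_{k+1}=(1+V_k/n)V_k^L+\Op(n^{-5/4}),\qquad
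\Pi_{k+1}=(1+\rho\Pi_k/n)\Pi_k+\Op(n^{-2}).
\end{equation}
Take first $L=I$. At each step, the difference $V_k-\rho\Pi_k$ is multiplied by
$1+(V_k+\rho\Pi_k)/n$, up to an error $\Op(n^{-5/4})$. Hence $V_k-\rho\Pi_k\prec n^{-1/4}$ for
$k\le k_*$. Substituting this in~\eqref{eq:riccati} gives $V_k^L-\Pi_kV_0^L\prec n^{-1/4}$ for general
$L$.

\textbf{Step 4: the Schatten $4$-norm.}
Expanding $\|(N+F)^*(N+F)\|_F^2$ gives, with $M=N^*NN^*$,
\[
\|N+F\|_4^4\le\|N\|_4^4+4\re\tr(MF)+6\|N^*F\|_F^2+2\|FN^*\|_F^2+3\|F\|_F^4 .
\]
We have $\|M\|\prec n^{3/4}$ and $\|NMN\|_F\le\|NMN\|_1=\|N\|_5^5\prec n^{5/4}$.
By~\eqref{eq:incr} and~\eqref{eq:test}, $\frac1n\tr(MF)$ is a martingale difference of size
$n^{-3/4}$, plus $\Op(n^{-5/4})$. Next, by~\eqref{eq:norms} and~\eqref{eq:small},
\[
\|N^*F\|_F^2=\|N^*H\|_F^2+\Op(n^{-1/4})=\frac{V_k}{n}\|N^*Nu\|^2+\Op(n^{-1/4}).
\]
The main term is $V_kW_k$ plus a martingale difference of size $1$. The same holds for
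$\|FN^*\|_F^2$, and $\|F\|_F^4=V_k^4+\Op(n^{-1/2})$. Dividing by $n$ and summing, we obtain for
$k\le k_*$,
\[
W_k\le W_0+\frac1n\sum_{j<k}\big(8V_jW_j+3V_j^4\big)+\Op(n^{-1/4}).
\]
By~\eqref{eq:gron}, w.o.p.\ $W_k\le(W_0+3(\Gamma+1)^4+1)(e\Gamma)^8<\Gamma^{13}$.

Steps 1--4 show that w.o.p.\ $A_k$ is invertible and~\eqref{eq:stop} holds for all $k\le\min(k_*,n)$.
Thus $k_*=\infty$ w.o.p., and the estimates hold for all $k$.
\end{proof}

\subsection{Exact error (Proof of Theorem~\ref{thm:error})}\label{sec:pf1}
Here $\lambda$ is real. Invertibility follows from Proposition~\ref{prop:flow}. If
$\cE(\theta^\star_\kappa)=0$, then $\kappa\theta^\star_\kappa=\E[x\,\delta(\theta^\star_\kappa)]=0$,
so $r=0$ almost surely and the claim is trivial. Otherwise, rescale the rewards so that
$\cE(\theta^\star_\kappa)=1$. Let
\[
b_k=\Big(1-\frac kn\Big)b+\frac1{cn}\sum_{i\le k}r_ix_i,\quad \vartheta_k=A_k^{-1}b_k,\quad
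z_k=\Delta^{1/2}(\vartheta_k-\theta^\star_\kappa),\quad \cE_k=\cE(\vartheta_k).
\]
Then $\vartheta_0=\theta^\star_\kappa$ and $\vartheta_n=\hat\theta_\lambda$. We stop at $k_*$ or at the
first $k$ with $\cE_k>2\Gamma$, whichever comes first. Before then, $\|z_k\|\le\cE_k^{1/2}+1\prec1$.

\textbf{Step 1: one update.}
Removing $A/n$ and $b/n$ moves $\vartheta_k$ to a point $\vartheta'$, and changes $z_k$ by
$-N'f(\vartheta_k)/n$. By~\eqref{eq:f}, this change has norm $\Op(n^{-3/4})$, so
$\delta(\vartheta')-\delta(\vartheta_k)\prec n^{-3/4}$ for the new sample. Inserting that sample then
changes $z_k$ by
\[
\frac1{cn}N_{k+1}u\,\delta(\vartheta')=\frac1{nD}N'u\,\delta(\vartheta').
\]
Write $\delta=\delta(\vartheta_k)$ and $f=f(\vartheta_k)$. Using~\eqref{eq:half}, we get
\begin{equation}\label{eq:z}
z_{k+1}-z_k=\frac1nN(u\delta-f)+\frac{D^{-1}-1}{n}Nu\delta+\Op(n^{-5/4}),
\end{equation}
with the remainder measured in Euclidean norm. In particular,
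$z_{k+1}-z_k=\frac1nNu\delta+\Op(n^{-3/4})$, and the first term here has norm $\Op(n^{-1/2})$.

\textbf{Step 2: quadratic functions.}
Let $Q_k=\|Lz_k+l\|^2$, where $\|L\|,\|l\|\le1/(1-\beta)$. Take the inner product of~\eqref{eq:z} with
$2L^\top(Lz_k+l)$, which is determined by the first $k$ samples. Since $\|N\|\prec n^{1/4}$, the first
term gives a martingale difference of size $n^{-3/4}$, and the other two give $\Op(n^{-5/4})$. Further,
by~\eqref{eq:norms},
\[
\|L(z_{k+1}-z_k)\|^2=\frac1{n^2}\|LNu\|^2\delta^2+\Op(n^{-5/4})=\frac1nV_k^L\delta^2+\Op(n^{-5/4}),
\]
and $\delta^2-\cE_k$ is a martingale difference of size $1$. Therefore, up to and including the
stopping time,
\begin{equation}\label{eq:Q}
Q_k=Q_0+\frac1n\sum_{j<k}V_j^L\cE_j+\Op(n^{-1/4})
=Q_0+\frac{V_0^L}{n}\sum_{j<k}\Pi_j\cE_j+\Op(n^{-1/4}).
\end{equation}

\textbf{Step 3: the two errors.}
By Assumption~\ref{as:hw}, we can write $v=-L^\top w$ and $\delta(\theta^\star_\kappa)=l^\top w$, with
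$L^\top L=I$ and $\|l\|=1$. For this choice, $Q_k=\cE_k$ and $V_0^L=\rho$. By~\eqref{eq:riccati},
$\Pi_k=1+\frac\rho n\sum_{j<k}\Pi_j^2+\Op(1/n)$. Subtracting this from~\eqref{eq:Q} and applying
Gronwall's inequality gives $\cE_k=\Pi_k+\Op(n^{-1/4})$. Since $\Pi_k\le\Gamma$, w.o.p.\ we never stop.
The case $k=n$ is the second formula.

Now take $L=B^{1/2}\Delta^{-1/2}$ and $l=B^{1/2}(\theta^\star_\kappa-\theta^\star)$, which are
admissible by~\eqref{eq:basic} and~\eqref{eq:f}. Then $Q_k=\|\vartheta_k-\theta^\star\|_B^2$ and
$V_0^L=\rho_B(\lambda)$. The first formula follows from~\eqref{eq:Q}, because
$\frac1n\sum_{j<n}\Pi_j^2=1/(1-\rho)+\Op(1/n)$. \qed

\subsection{Critical regularisation (Proof of Theorem~\ref{thm:crit})}\label{sec:pf2}
In this subsection, the exponents $C,C'$ in powers of $n$ depend only on $K$.

\subsubsection{Proof of part (i)}
Normalise $\tr B=1$. Write $\hat A=B^{1/2}\hat U\Delta^{1/2}$, where $\hat U=\frac1n\sum_iu_iv_i^\top$.
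Since $d\le n^K$, w.o.p.\ $\|\hat U\|$ and $\|\hat A\|$ are at most $n^C$. It is thus enough to prove
that $\hat A+\lambda'I$ is invertible on $\Omega=\{\re\lambda'\ge\lambda,\ |\lambda'|\le n^C\}$.

Fix $\lambda'\in\Omega$. By Proposition~\ref{prop:flow}, w.o.p.\ $G=(\hat A+\lambda'I)^{-1}$ exists and
$\|\Delta^{1/2}GB^{1/2}\|=\|N_n\|/|c|\le n/|c|$. By Lemma~\ref{lem:kappa}, $1/|c|=O(n^K)$. The identity
\[
G=\frac{1}{\lambda'}I-\frac{1}{\lambda'^2}\hat A
+\frac1{\lambda'^2}B^{1/2}\hat U\,\big(\Delta^{1/2}GB^{1/2}\big)\,\hat U\Delta^{1/2}
\]
then gives $\|G\|\le n^{C'}$. So invertibility holds on the open disc of radius $n^{-C'}$ around
$\lambda'$. Polynomially many such discs cover $\Omega$, and a union bound finishes the proof. \qed

\subsubsection{Proof of part (ii)}
Normalise $\lc=1$, so that $\tr B\le n^K$ and $\bar\rho(1)=1$. By log-convexity,
\begin{equation}\label{eq:margin}
\bar\rho(1+t)\le(1-\eta)^t\qquad(0<t\le1).
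\end{equation}
Part (i) gives $\hat\lambda<1+t$ w.o.p., for each fixed $t$. Now fix $t_0\in(0,1/2)$, and let
$\mathcal S$ be the event $\{\hat\lambda\le1-2t_0\}$. It remains to show that $\PP(\mathcal S)\to0$.

\textbf{Step 1: resampling.}
Fix an integer $\ell$. Form $\tilde A$ from $\hat A$ by replacing the last $\ell$ samples with
independent copies, and let $\tilde{\mathcal S}$ be the corresponding event. Conditioning on the shared
samples and using Jensen's inequality,
\begin{equation}\label{eq:jensen}
\PP(\mathcal S)^2\le\PP(\mathcal S\cap\tilde{\mathcal S}).
\end{equation}
Consider any $\lambda$ with $\rho(\lambda)\le1-1/\Gamma$, and put $N'=(N_{n-\ell}^{-1}-\ell U/n)^{-1}$.
This matrix depends only on the shared samples, and~\eqref{eq:half} holds for it with $N=N_{n-\ell}$.
Let $\mathbf D$ be the $\ell\times\ell$ matrix $cI+\frac1n(v_i^\top N'u_j)_{i,j>n-\ell}$, and define
$\tilde{\mathbf D}$ in the same way from the new samples. By~\eqref{eq:hw} and
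Proposition~\ref{prop:flow}, all entries of $\mathbf D-I$ and $\tilde{\mathbf D}-I$ are
$\Op(n^{-1/2})$. The matrix determinant lemma gives
\begin{equation}\label{eq:ratio}
\frac{\det(\hat A+\lambda I)}{\det(\tilde A+\lambda I)}=\frac{\det\mathbf D}{\det\tilde{\mathbf D}}
=1+Y(\lambda)+\Op(1/n),\qquad
Y(\lambda)=\frac1n\sum_{i>n-\ell}\big(v_i^\top N'u_i-\tilde v_i^\top N'\tilde u_i\big).
\end{equation}
By Proposition~\ref{prop:flow} again,
\begin{equation}\label{eq:size}
\frac1n\|N'\|_F^2=\frac{\rho(\lambda)}{1-\rho(\lambda)}+\Op(n^{-1/4}).
\end{equation}

\textbf{Step 2: on $\mathcal S\cap\tilde{\mathcal S}$, the ratio stays close to one.}
Let $\hat a_j$ and $\tilde a_j$ be the eigenvalues of the two matrices. Their moduli are at most a fixed
power of $n$, w.o.p. On $\mathcal S\cap\tilde{\mathcal S}$, define with principal logarithms
\[
g(\lambda)=\sum_{j=1}^d\big[\log(\lambda+\hat a_j)-\log(\lambda+\tilde a_j)\big],\qquad
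\re\lambda\ge1-t_0 .
\]
All arguments of the logarithms have real part at least $t_0$. So $g$ is analytic, $|g|$ and $|g'|$ are
at most $n^C$, and $|g(\lambda)|\le1/n$ for $|\lambda|\ge n^{C'}$. The ratio in~\eqref{eq:ratio} equals
$e^{g}$.

Fix $t\in(0,1]$ with $(C+1/2)t/t_0\le\epsilon/9$. At each point of the line $\re\lambda=1+t$, we have
$\|N'\|_F^2=O(n)$ by~\eqref{eq:margin} and~\eqref{eq:size}. Assumption~\ref{as:hw} then gives
$|Y|\le n^{-1/2+\epsilon/8}$ w.o.p. Using a net of polynomial size and the bounds on $g$, we obtain
$|e^g-1|\le2n^{-1/2+\epsilon/8}$ on the whole line. As $g$ is continuous and small at infinity,
$|g|\le4n^{-1/2+\epsilon/8}$ there. Apply the three-lines theorem between $\re\lambda=1-t_0$ and
$\re\lambda=1+t$, and then the maximum principle. Outside an event of negligible probability, this gives
\begin{equation}\label{eq:threelines}
\sup_{\re\lambda\ge1}|g(\lambda)|\le4\,n^{-1/2+\epsilon/8+(C+1/2)t/t_0}\le n^{-1/2+\epsilon/4}
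\qquad\text{on }\mathcal S\cap\tilde{\mathcal S}.
\end{equation}

\textbf{Step 3: near the critical line, the ratio fluctuates more.}
On the half-plane $\re\lambda\ge1$, the function $\rho$ is continuous, has supremum one, and tends to
zero as $\re\lambda\to\infty$. So there is a deterministic $\lambda_*$ in this half-plane with
$\rho(\lambda_*)=1-1/\Gamma$. By~\eqref{eq:ratio} and~\eqref{eq:threelines},
\[
\PP(\mathcal S\cap\tilde{\mathcal S})\le\PP\big(|Y(\lambda_*)|\le3n^{-1/2+\epsilon/4}\big)+o(1).
\]
Condition on the shared samples and put $\varsigma=\|N'\|_F/n$, evaluated at $\lambda_*$.
By~\eqref{eq:size}, w.o.p.\ $\varsigma\ge\frac12n^{-1/2+\epsilon/2}$. The variable $Y(\lambda_*)$ is a
sum of $\ell$ i.i.d.\ centred terms, with third absolute moments $O(\varsigma^3)$ by
Assumption~\ref{as:hw}. By Assumption~\ref{as:noise},
\[
\operatorname{Var}(v^\top N'u)\ge\E\operatorname{Var}(v^\top N'u\mid s)\ge\eta\,\E\|N'u\|^2
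=\eta\|N'\|_F^2 .
\]
Hence either the real parts or the imaginary parts of the terms have variance at least
$\eta\varsigma^2$. Apply the Berry--Esseen theorem to that part. Since
$n^{-1/2+\epsilon/4}=o(\varsigma)$, the probability above is at most $C_1\ell^{-1/2}+o(1)$, with $C_1$
independent of $\ell$. By~\eqref{eq:jensen}, $\limsup_n\PP(\mathcal S)^2\le C_1\ell^{-1/2}$. Letting
$\ell\to\infty$ completes the proof. \qed

\subsection{Failure of the fixed point (Proof of Theorem~\ref{thm:blow})}\label{sec:pf3}
Fix $q\in[1/2,1)$. Here $C$ denotes constants that depend only on $q$ and the fixed constants. For
$\varphi\in[0,\pi/2]$ and $\chi>0$, put
\[
t=\frac{\sin\varphi}{q},\qquad T=B^{-1/2}(\chi I+A\cos\varphi)\Delta^{-1/2},\qquad
P=(t^2I+TT^\top)^{-1},
\]
\[
G_1(\varphi,\chi)=\frac1n\tr P-q,\qquad
G_2(\varphi,\chi)=\frac\lambda\chi+\frac1n\tr(T^\top PU)-\cos\varphi .
\]
The equations $G_1=G_2=0$ will play the role of~\eqref{eq:kappa}.

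\textbf{Step 1: the equations have a solution.}
By Lemma~\ref{lem:gain}, $\|T^\top P\|\le\min\{\|T^{-1}\|,1/(2t)\}$ is bounded. So there is $\chi_0$ such
that $G_2>0$ whenever $\chi\le\chi_0$. As $\chi\to\infty$, we have $G_1\to-q$ and $G_2\to-\cos\varphi$,
uniformly in $\varphi$. Choose $\chi_1>\chi_0$ such that $G_1<0$ whenever $\chi\ge\chi_1$.

At $\varphi=\pi/2$, put $S=(\chi I+t^2B\Delta/\chi)^{-1}$. Then $\tr(T^\top PU)=\tr(SA)$. The matrices
$\Delta S=(\chi\Delta^{-1}+t^2B/\chi)^{-1}$ and $SB=(\chi B^{-1}+t^2\Delta/\chi)^{-1}$ are positive
definite. Since $A$ is symmetric,~\eqref{eq:onpolicy} reads $2A=\Delta+(1-\beta^2)B$, and so
$\tr(SA)>0$. Thus $G_2(\pi/2,\cdot)>0$. By compactness, there is $\varphi_1<\pi/2$ with
$G_2(\varphi_1,\cdot)>0$ on $[\chi_0,\chi_1]$.

Take $\chi_2>\chi_1$ such that $G_2(\cdot,\chi_2)<0$ on $[0,\varphi_1]$. If a continuous function on a
rectangle has opposite signs on two opposite sides, then its zero set contains a connected set that
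meets the other two sides (see~\cite{browder}). Apply this to $G_2$ on
$[0,\varphi_1]\times[\chi_0,\chi_2]$. At $\varphi=0$, the only zero is $\chi=\kappa(\lambda)$, where
$G_1=\rho(\lambda)-q>0$. At $\varphi=\varphi_1$, every zero has $\chi>\chi_1$, and so $G_1<0$. Hence
$G_1$ and $G_2$ have a common zero $(\varphi,\chi)$, which we now fix.

\textbf{Step 2: $\varphi\ge1/C$.}
We may assume $\varphi\le\pi/4$. Put $\kappa=\kappa(\lambda)$ and $\kappa'=\chi/\cos\varphi$, so that
$T^{-1}=N(\kappa')/\cos\varphi$. By Lemma~\ref{lem:gain}, the singular values $\varsigma_j$ of $T$ are at
least $1/C$. As $\sum_j(t^2+\varsigma_j^2)^{-1}=qn$, it follows that
\[
\frac1n\|N(\kappa')\|_F^2\le1+C\varphi^2,\qquad
\|T^\top P-T^{-1}\|_1=\sum_j\frac{t^2}{\varsigma_j(t^2+\varsigma_j^2)}\le Cn\varphi^2 .
\]
Multiplying $G_2=0$ by $\cos\varphi$ now shows that $\kappa'$ solves~\eqref{eq:kappa} up to an error
$C\varphi^2$. Both terms on the left of~\eqref{eq:kappa} decrease with $\kappa$. So the matrix
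$S'=(A+\kappa I)^{-1}-(A+\kappa'I)^{-1}$, which is positive or negative semidefinite, satisfies
\[
\|A^{1/2}S'A^{1/2}\|_1=|\tr(AS')|\le Cn\varphi^2 .
\]
Since $\Delta\preceq2A$ and $B\preceq A/(1-\beta)$, we get $\|N(\kappa)-N(\kappa')\|_1\le Cn\varphi^2$.
Both matrices have bounded operator norm, so
\[
1+\eta\le\rho(\lambda)\le\frac1n\|N(\kappa')\|_F^2+C\varphi^2\le1+2C\varphi^2 .
\]
This proves the claim. In particular, $1/C\le t\le2$.

\textbf{Step 3: the augmented path.}
Let $\theta^\circ$ minimise $\cE$. By~\eqref{eq:basic} and~\eqref{eq:f},
$\sigma\le\cE(\theta^\circ)^{1/2}+2\|\theta^\circ-\theta^\star\|_B\le\frac3{1-\beta}\cE(\theta^\circ)^{1/2}$.
Rescale the rewards so that $\cE(\theta^\circ)=1$. The normal equations give
$\E[v\,\delta(\theta^\circ)]=0$. So $\check v=(v,\delta(\theta^\circ))\in\R^{d+1}$ satisfies
$\E[\check v\check v^\top]=I$, and $\cE(\theta)=1+\|\Delta^{1/2}(\theta-\theta^\circ)\|^2$.

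In this proof, let $c=\lambda/\chi$, $t_k=t(1-qk/n)$, and
\[
A_k=\chi I+\Big(1-\frac kn\Big)A\cos\varphi+\frac1{cn}\sum_{i\le k}x_iy_i^\top,\qquad
b_k=\Big(1-\frac kn\Big)b\cos\varphi+\frac1{cn}\sum_{i\le k}r_ix_i .
\]
Define a $d\times(d+1)$ matrix $T_k$ and square matrices $\cM_k,\cN_k$ by
\[
T_k=B^{-1/2}\big[\,A_k\Delta^{-1/2},\ b_k-A_k\theta^\circ\,\big],\qquad
\cM_k=\begin{pmatrix}t_kI&T_k\\-T_k^\top&t_kI\end{pmatrix},\qquad \cN_k=\cM_k^{-1}.
\]
Since $\cM_k-t_kI$ is skew-symmetric,
\begin{equation}\label{eq:ward}
\|\cN_k\|\le1/t_k\le C,\qquad\|\cN_k\|_F^2=\tr(\cN_k)/t_k .
\end{equation}
Let $X$ be the $(2d+1)\times2$ matrix with columns $(u,0)$ and $(0,\check v)$, built from sample $k+1$.
Put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and
$\zeta=I\sin\varphi+J\cos\varphi$, which is an orthogonal matrix. With $\E_X$ denoting expectation over
$X$ alone,
\[
\cM_{k+1}=\cM_k-\frac1n\E_X[X\zeta X^\top]+\frac1{cn}XJX^\top .
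\]
The analogue of $m_k$ is the $2\times2$ matrix
$\mathbf m_k=-cJ+\frac1n\E_X[X^\top\cN_kX]-\zeta^{-1}$.

We claim that $\|\mathbf m_0\|\le C/n$. Replacing the last column of $T_0$ by zero changes $\cN_0$ by a
matrix of rank at most two and norm at most $C$. After this replacement, $\cN_0$ is the direct sum of the
scalar $1/t$ and
\[
\begin{pmatrix}tP&-PT\\T^\top P&t(t^2I+T^\top T)^{-1}\end{pmatrix}.
\]
Hence, up to an error $C/n$,
\[
\mathbf m_0=\frac tn(\tr P)\,I-\Big(c+\frac1n\tr(T^\top PU)\Big)J-\zeta^{-1}=tG_1I-G_2J=0 .
\]

\textbf{Step 4: the resolvent is nearly a martingale.}
Stop at the first $k$ with $\|\mathbf m_k\|>n^{-1/4}$, and write $\cN=\cN_k$ before then. We have
$\tr\cN=n\tr(\mathbf m_k+\zeta^{-1})\le3n$, so $\|\cN\|_F^2\le Cn$ by~\eqref{eq:ward}. Let
$\cN'=(\cM_k-\frac1n\E_X[X\zeta X^\top])^{-1}$. It satisfies $\|\cN'-\cN\|\le C/n$ and the
bounds~\eqref{eq:half}. By Assumption~\ref{as:hw},
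\[
\mathbf D:=-cJ+\frac1nX^\top\cN'X=\zeta^{-1}+\mathbf m_k+\Op(n^{-1/2}),\qquad\text{so}\qquad
\|\zeta-\mathbf D^{-1}\|\le2\|\mathbf m_k\|+\Op(n^{-1/2}).
\]
The Woodbury formula gives $\cN_{k+1}=\cN'-\frac1n\cN'X\mathbf D^{-1}X^\top\cN'$, that is,
\begin{equation}\label{eq:incr2}
\cN_{k+1}-\cN=\frac1n\cN\big(\E_X[X\zeta X^\top]-X\zeta X^\top\big)\cN
+\frac1n\cN X(\zeta-\mathbf D^{-1})X^\top\cN+Z,
\end{equation}
where
\[
Z=\frac1n\cN\,\E_X[X\zeta X^\top](\cN'-\cN)
-\frac1n\big(\cN'X\mathbf D^{-1}X^\top\cN'-\cN X\mathbf D^{-1}X^\top\cN\big).
\]
As in~\eqref{eq:incr}, $\|Z\|_1\prec1/n$.

Each entry of $\mathbf m_{k+1}-\mathbf m_k$ has the form $\frac1n\tr(M(\cN_{k+1}-\cN))$, with $M$
deterministic and $\|M\|\le1$. The first term of~\eqref{eq:incr2} contributes
$\Op(n^{-2}\|\cN M\cN\|_F)=\Op(n^{-3/2})$. The second contributes at most
$\frac Cn\|\zeta-\mathbf D^{-1}\|$, since w.o.p.\ $\|\cN X\|_F^2$ and $\|\cN^\top X\|_F^2$ are at most
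$Cn$. Thus
\[
\|\mathbf m_{k+1}\|\le(1+C/n)\|\mathbf m_k\|+\Op(n^{-3/2}).
\]
It follows that $\|\mathbf m_k\|\prec n^{-1/2}$, and w.o.p.\ we never stop.

Let $e$ be the last coordinate vector of $\R^{2d+1}$. In $e^\top(\cN_{k+1}-\cN)e$, the three terms
of~\eqref{eq:incr2} give a martingale difference of size $1/n$, a term $\Op(n^{-3/2})$, and a term
$\Op(n^{-2})$, respectively. The last bound uses $\|\cN'-\cN\|\le C/n$. Therefore, w.o.p.,
\begin{equation}\label{eq:corner}
e^\top\cN_ne\le e^\top\cN_0e+\Op(n^{-1/2})\le2/t .
\end{equation}

\textbf{Step 5: conclusion.}
Let $(\hat A+\lambda I)\theta=\hat b$, so that $A_n\theta=b_n$. With
$z=\Delta^{1/2}(\theta-\theta^\circ)$, the vector $(-z,1)$ lies in the kernel of $T_n$. The lower
diagonal block of $\cN_n$ is $t_n(t_n^2I+T_n^\top T_n)^{-1}$. It is positive definite and has $(-z,1)$ as
an eigenvector with eigenvalue $1/t_n$. Hence
\[
e^\top\cN_ne\ge\frac1{t_n(1+\|z\|^2)}=\frac1{t(1-q)\,\cE(\theta)}.
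\]
By~\eqref{eq:corner}, $\cE(\theta)\ge\frac1{2(1-q)}\ge\frac{(1-\beta)^2\sigma^2}{18(1-q)}$. Finally,
$\cE(\theta)^{1/2}\le\sigma+2\|\theta-\theta^\star\|_B$. Choosing $q$ close enough to one, depending on
$R$ and $\beta$, proves the theorem. \qed

\subsection{Proofs of the corollaries}\label{sec:pfcor}
\begin{proof}[Proof of Corollary~\ref{cor:univ}]
The statements about $\lc$ and $\rho$ follow from~\eqref{eq:gain} and the strict monotonicity of
$\bar\rho$. Convergence for $\lambda=\tr B/n$ follows from Theorem~\ref{thm:crit}(i). For real $\kappa>0$
we have $|a_j\kappa/(a_j+\kappa)|\le|a_j|$, so $\kappa\le\lambda+2\tr B/n=3\tr B/n$. The vector
$z=\theta^\star_\kappa-\theta^\star$ solves $(A+\kappa I)z=-\kappa\theta^\star$. Thus
\[
(1-\beta)\|z\|_B^2\le z^\top Az=-\kappa z^\top\theta^\star-\kappa\|z\|^2\le\kappa\|\theta^\star\|^2/4,
\]
which gives the bound on the bias.

For the last claim, normalise $\tr B=1$. For every $\lambda$ with $\re\lambda>0$, we have
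$\rho\le1-\eta$ and $|1-c|=\frac1n|\tr(N_0U)|\le\sqrt{\rho d/n}\le1-\eta$.
Proposition~\ref{prop:flow} gives, w.o.p.,
\[
\|(\hat A+\lambda I)^{-1}\|\le\|\Delta^{-1/2}\|\,\|N_n\|\,\|B^{-1/2}\|/|c|\le n^{K+1}.
\]
Polynomially many open discs of radius $n^{-K-1}$, centred in the open right half-plane, cover
$\{\re\lambda\ge0,\ |\lambda|\le n^C\}$. As in the proof of Theorem~\ref{thm:crit}(i), we conclude that
$\hat\lambda<0$ w.o.p.
\end{proof}

In Example~\ref{ex:product}, the eigenvalues $a_j=(1-\beta h)\mu_j$ are real, and
\[
\rho(\lambda)=\frac1{n\tau^2}\sum_j\frac{a_j^2}{|a_j+\kappa|^2}.
\]
We claim that $\bar\rho(\lambda)=\rho(\lambda)$ for $\lambda>0$. Let $\re\lambda'\ge\lambda$,
$\kappa'=\kappa(\lambda')$ and $\chi=\re\kappa'$. For $a>0$,
\[
\re\frac{a\kappa'}{a+\kappa'}=a-\re\frac{a^2}{a+\kappa'}\ge\frac{a\chi}{a+\chi}.
\]
Taking real parts in $\kappa'=\lambda'+\frac1n\sum_j\frac{a_j\kappa'}{a_j+\kappa'}$ gives
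$1\ge\frac\lambda\chi+\frac1n\sum_j\frac{a_j}{a_j+\chi}$. Hence $\chi\ge\kappa(\lambda)$, and so
$\rho(\lambda')\le\rho(\lambda)$, as claimed.

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
Put $a=(1-\beta h)/d$, $\psi_n=d/n$ and $g=a/(a+\kappa)$. Then
\[
\lambda=a(1/g-1)(1-\psi_ng),\qquad \rho=\psi_ng^2/\tau^2,
\]
and $g$ decreases from $\min\{1,1/\psi_n\}$ to $0$ as $\lambda$ increases. So $\lc>0$ exactly when
$\tau^2<\psi_n<\tau^{-2}$. In that case $\lc$ corresponds to $g=\tau/\sqrt{\psi_n}$, which gives the
formula. If $\psi_n\to\psi\in(\tau^2,\tau^{-2})$, then Remark~\ref{rem:trans} applies, and
$\rho((1-t)\lc)$ has a limit greater than one. Theorems~\ref{thm:crit} and~\ref{thm:blow} give the next
two claims.

The choice $h=\beta$ gives $\tau^2=1-\beta^2$, so this constant is optimal. The supremum of $n\lc$ over
$\psi_n$ is $(1-\beta h)(\tau^{-1}-\tau)^2/4$. It tends to $(1+h)^2/8$ as $\beta\to1$, and this tends to
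$1/2$ as $h\to1$. As $\tr B=1$, the constant $1/2$ is optimal too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Measure $\lambda$ and $\kappa$ in units of $(1-\beta h)n^{-\alpha}$, so that
$a_j/(a_j+\kappa)=1/(1+\kappa(j/n)^\alpha)$. Let
\[
\Omega(\kappa)=\int_0^\infty\frac{d\xi}{1+\kappa\xi^\alpha}
=\frac{\pi\,\kappa^{-1/\alpha}}{\alpha\sin(\pi/\alpha)}.
\]
Since $d/n\to\infty$, comparing sums with integrals gives, for each $\kappa>0$,
\[
\frac1n\sum_j\frac{a_j}{a_j+\kappa}\to\Omega(\kappa),\qquad
\frac1n\sum_j\frac{a_j^2}{(a_j+\kappa)^2}\to\Omega(\kappa)+\kappa\Omega'(\kappa)
=\Big(1-\frac1\alpha\Big)\Omega(\kappa).
\]
All these functions are continuous and strictly decreasing. So $\kappa(\lambda)$ and $\rho(\lambda)$
converge for each $\lambda>0$, and so do their values at $\lambda=0+$. With
$\omega=\tau^2\alpha/(\alpha-1)$, the limits satisfy
\[
\lambda=\kappa(1-\Omega(\kappa)),\qquad\rho=\Omega(\kappa)/\omega,
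\]
where $\Omega(\kappa)$ decreases strictly from $1$ to $0$ as $\lambda$ increases.

In case (i), $\omega>1$ and $\sup_\lambda\rho(\lambda)\to1/\omega<1$, which proves the claim. In case
(ii), the limiting $\rho$ crosses one at $\Omega(\kappa)=\omega$, which gives the formula for $\lc$. By
strict monotonicity, $\rho(2\lc)$ and $\rho((1-t)\lc)$ have limits below and above one, respectively.
After increasing $K$ so that $K>\alpha$, Theorems~\ref{thm:crit} and~\ref{thm:blow} apply.
\end{proof}

\section{Conclusions}\label{sec:concl}
We determined how much regularisation on-policy TD needs when it reuses independent transitions, and
computed the error of the resulting estimate. This gives a sharp form to the suggestion of Patil et
al.\ that regularisation suits ill-conditioned features: once the spectrum decays fast enough, TD can
diverge without it, while a universal amount of order $1/n$ always suffices.

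Three questions remain open. Theorem~\ref{thm:blow} is proved only for symmetric $A$, although
Theorems~\ref{thm:error} and~\ref{thm:crit} hold for general $A$. Sparse features fall outside
Assumption~\ref{as:hw} and may have a different threshold. Finally, we have not determined the largest
step-size for which TD converges above $\lc$.

\end{document}
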